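\documentclass{amsart}
\usepackage{amssymb, amsfonts, amsmath}

\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Zd}{\mathbb{Z}^d}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title[Infinite Neuronal Network]{An Infinite Neuronal Network with Inhibition: exact threshold and critical behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Cottrell's inhibitory network on $\Zd$, with random spiking times. The inhibition of a neuron decreases at unit speed, and an uninhibited neuron spikes at a constant rate. At a spike the neuron takes a random new state, whose law has a finite fourth moment, and each nearest neighbor receives an inhibition $\theta$. Let $\mu$ be the mean interspike interval of an isolated neuron. We prove that the ergodicity threshold of the infinite network is exactly $\theta=\mu/2d$. Below it, the process converges from every initial configuration to a unique invariant measure, whose mean is given by the Green function of the simple random walk. Above it, there is no invariant probability measure. At the threshold, invariant measures with bounded means exist if and only if $d\geq3$, and there are then infinitely many extremal invariant measures. For the critical network started from zero, the time-averaged mean inhibition is of order $t^{1/3}$ if $d=1$, of order $\log t$ if $d=2$, and bounded if $d\ge 3$.
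\end{abstract}

\maketitle

\section{Introduction}

A network of mutually inhibiting neurons can settle into a stationary activity, or it can silence some of its neurons. Cottrell \cite{Cot} introduced a model of this alternative, now called the hourglass model. Each neuron carries the waiting time until its next spike. A spike renews this waiting time at random and lengthens that of each neighbor by $\theta$. Finite networks were analyzed further by Fricker et al.\ \cite{FRST}, Karpelevich et al.\ \cite{KMR} and Cottrell and Turova \cite{CT}, and with L\'evy noise by Prasolov \cite{Pra}. On a $d$-dimensional torus of even side, under regularity assumptions, the network is ergodic for $\theta<\mu/2d$ and transient for $\theta>\mu/2d$, where $\mu$ is the mean renewal time (see \cite[Theorem 1]{CT}). The proof of ergodicity given there is an induction over subnetworks and needs finitely many neurons.

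For infinitely many neurons, the convergence results that we know of require weak interactions. Turova \cite{Tur} uses a cluster expansion. Goncalves \cite{Gon}, whose paper is our starting point, makes the spiking times random and takes spiking rates in $[\beta_*,\beta^*]$. On $\mathbb Z$, a perfect simulation algorithm then gives ergodicity when $\delta=\beta_*/(\beta^*-\beta_*)$ exceeds a critical value. This value is the threshold at which the algorithm terminates. It leaves open where the infinite network itself stops being ergodic, and what happens there.

We answer these questions, in every dimension, for the nearest-neighbor network in which inhibition decreases at unit speed and only uninhibited neurons spike, at a constant rate. Here $\delta=0$, so the algorithm of \cite{Gon} never terminates. The law of the new state after a spike is arbitrary, with a finite fourth moment. Put $\rho=2d\theta/\mu$.

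Our first result (Theorem \ref{th:sub}) is that for all $\rho<1$ the network converges to the same invariant measure from every initial configuration. We compute the mean of this measure exactly. Tightness is easy in this regime, and the difficulty is to exclude the coexistence of several phases.

Our second result (Theorem \ref{th:crit}) concerns $\rho=1$, where the behavior depends on the dimension. Starting from zero, the time-averaged mean inhibition is of order $t^{1/3}$ if $d=1$ and $\log t$ if $d=2$, and it is bounded if $d\ge3$. An invariant measure with bounded means exists if and only if $d\geq 3$, and in that case the network has infinitely many extremal invariant measures. For $d\le 2$ we do not exclude invariant measures with unbounded or infinite means.

Our third result (Theorem \ref{th:sup}) is that for $\rho>1$ the largest inhibition in a fixed box tends to infinity in probability, from every initial configuration. Starting from zero, the mean inhibition grows linearly.

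The proofs use two tools. The first is a comparison of spike counts. These are not monotone in the data for a general network, as noted in \cite{Pra}, but on $\Zd$ they become so if the order is reversed on one sublattice. This is an analogue of Middleton's no-passing rule \cite{Mid}. To prove uniqueness, we relabel the spikes of one copy of the network so that it is far ahead of another, and then withdraw its advantage without breaking the order. We took this idea from the sliding method for elliptic equations \cite{BN}, and we carry it out with Ornstein's coupling of random walks (see \cite{Lin}). The second tool is an energy identity. The symmetry of the weights, on which it rests, was exploited for finite networks in \cite{KMR}. An exact stationary mean was obtained by a rate conservation argument for a different infinite lattice model in \cite{SBF}.

The plan is the following. Section 2 constructs the process and establishes the two tools. Sections 3, 4 and 5 treat the cases $\rho<1$, $\rho=1$ and $\rho>1$.

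\section{The model}

\subsection{Description of the model}
The neurons are indexed by $\Zd$, $d\geq1$. We write $|i|$ for the $\ell^1$ norm, $j\sim i$ if $|i-j|=1$, and $(Af)_i=\sum_{j\sim i}f_j$. A site is even or odd according to the parity of $|i|$, and $\chi_i=(-1)^{|i|}$. The state space $[0,\infty)^{\Zd}$ carries the product topology. Invariant measures are always probability measures.

Fix $\theta,\lambda\in(0,\infty)$ and a law $F$ on $[0,\infty)$. The inhibition $X_i(t)$ of neuron $i$ evolves as follows.
\begin{itemize}
\item It decreases at unit speed as long as it is positive.
\item While $X_i=0$, neuron $i$ spikes at rate $\lambda$.
\item When $i$ spikes, $X_i$ is replaced by an independent variable $Y\sim F$, and $X_j$ increases by $\theta$ for every $j\sim i$.
\end{itemize}
If $x^{i,y}$ denotes the configuration after a spike of $i$ with new state $y$, the formal generator is
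$$
\mathcal Gf(x)=-\sum_i\1_{\{x_i>0\}}\frac{\partial f}{\partial x_i}(x)+\lambda\sum_i\1_{\{x_i=0\}}\int F(dy)\,[f(x^{i,y})-f(x)].
$$

\begin{ass}\label{ass1}
$\int y^4F(dy)<\infty$.
\end{ass}

This assumption is in force throughout. We put
$$
\mu=\E Y+\frac1\lambda,\qquad \sigma^2=\operatorname{Var}Y+\frac1{\lambda^2},\qquad \rho=\frac{2d\theta}{\mu},\qquad r=\frac1{\mu+2d\theta}.
$$
Let $G(z)=\sum_{n\geq0}p_nz^n$, where $p_n$ is the probability that the simple random walk on $\Zd$ is at its starting point after $n$ steps. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,\theta,\lambda,F$.

\begin{remark}
This is the generator of \cite{Gon} with $\alpha(x)=\1_{\{x>0\}}$, $\beta(x)=\lambda\1_{\{x=0\}}$ and $W_{i\to j}=\theta\1_{\{i\sim j\}}$. These coefficients do not satisfy the continuity and positivity assumptions made there, so we construct the process directly. The number $\rho$ is the spectral radius of $\theta A/\mu$, which plays the role of the reproduction matrix of \cite{Gon}.
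\end{remark}

\subsection{Waiting time until the next spike}
Take independent variables $E_{i,n}\sim\operatorname{Exp}(\lambda)$, $n\geq0$, and $Y_{i,n}\sim F$, $n\geq1$, independent of the initial configuration $x$. After $n$ spikes, neuron $i$ waits until it has spent a further total time $E_{i,n}$ at $0$. It then spikes and takes the state $Y_{i,n+1}$. Put
$$
\xi_{i,n}=Y_{i,n}+E_{i,n},\qquad S_i(n)=x_i+E_{i,0}+\xi_{i,1}+\dots+\xi_{i,n}.
$$
The $\xi_{i,n}$ are independent copies of a variable $\xi$ with a density, mean $\mu$ and variance $\sigma^2$. Let $N_i(t)$ be the number of spikes of $i$ in $[0,t]$, and let $Z_i(t)$ be $X_i(t)$ plus the unspent part of $E_{i,N_i(t)}$. Then
\begin{equation}\label{eq:Z}
Z_i(t)=S_i(N_i(t))+\theta\sum_{j\sim i}N_j(t)-t\ \geq0,
\end{equation}
and $i$ spikes at time $t$ if and only if $Z_i(t-)=0$. Thus $Z$ is exactly Cottrell's process with renewal law $F*\operatorname{Exp}(\lambda)$, and $(Z,N)$ is a function of the sequences $S_i$. These rules define the network in a finite box, with the convention that the neurons outside it never spike.

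\begin{proposition}\label{pr:constr}
For all $x$, $i$ and $T$, almost surely the trajectory of neuron $i$ on $[0,T]$ is the same in all sufficiently large boxes. In the limit process no two neurons spike simultaneously. The process $X$ is Markov and Feller, and the law of $(X(t),N(t))$ depends continuously on $x$. The variables $Z_i(t)-X_i(t)$ are i.i.d.\ $\operatorname{Exp}(\lambda)$ and independent of $X(t)$.
\end{proposition}

\begin{proof}
By \eqref{eq:Z}, in any box the spike times of $i$ lie in $\mathcal C_i=\{S_i(n)+\theta l:n,l\geq0\}$. These sets are independent. Almost surely they are pairwise disjoint and avoid any given time.

The points $S_i(n)$ form a Poisson process of rate $\lambda$ with dead periods inserted. Hence $\mathcal C_i$ meets a given interval of length $\eta$ in $[0,T]$ with probability at most $\lambda\eta(1+T/\theta)$. Cut $[0,T]$ into intervals for which this is at most $1/(4d)$. For each interval, the sites $i$ such that $\mathcal C_i$ meets it form finite clusters, whose diameters have exponential tails uniformly in $x$. During that interval, a neuron is affected only by the clusters which contain it or are adjacent to it. Going back through the finitely many intervals, we see that the trajectory of $i$ is determined by the data in a random box, whose size is tight uniformly in $x$.

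In a finite box, the Markov property and the last assertion follow from the lack of memory of the exponential law. Continuity holds there because the order of the spikes in $[0,t]$ is almost surely unchanged by a sufficiently small change of $x$. All three properties pass to the limit, since the approximation is uniform in $x$.
\end{proof}

The variable $\xi_{i,n}$ has no influence on the time of the $n$-th spike of $i$, nor on anything before that time. In particular, the unused variables $(\xi_{i,N_i(t)+n})_{i\in\Zd,n\geq1}$ are i.i.d.\ and independent of the history up to time $t$. We record two standard consequences.

First, the $n$-th and $(n+1)$-th spikes of $i$ are at least $\xi_{i,n}$ apart. So $N_i(s+t)-N_i(s)$ is at most $1$ plus a renewal count over a time $t$ (compare \cite[Lemma 3]{Pra}). By Chernoff's bound, for every $a>1/\mu$,
\begin{equation}\label{eq:count}
\|N_i(s+t)-N_i(s)\|_4\leq C(1+t),\qquad
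\|(N_i(s+u)-N_i(s)-at)_+\|_2\leq C_ae^{-c_at}
\end{equation}
for all $s\geq 0$ and $0\le u\leq t$, whatever the initial law.

Second, the processes $B_i(t)=\sum_{n=1}^{N_i(t)}(\xi_{i,n}-\mu)$ are martingales without common jumps. For every finitely supported $\psi$,
\begin{equation}\label{eq:B}
\E[B_i(t)B_j(t)]=\1_{\{i=j\}}\sigma^2\E N_i(t),\qquad
\Big\|\sum_i\psi_iB_i(t)\Big\|_4^2\leq C(1+t)\sum_i\psi_i^2 .
\end{equation}
The inequality is Burkholder's, since by Assumption \ref{ass1} the quadratic variation of $B_i$ has $L^2$ norm at most $C(1+t)$.

With $M=\mu+\theta A$ and $\ell_i(t)=N_i(t)-rt$, equation \eqref{eq:Z} becomes
\begin{equation}\label{eq:lin}
Z(t)=Z(0)+B(t)+M\ell(t).
\end{equation}

\subsection{Comparison of two networks}
Let $(S,N,Z)$ and $(S',N',Z')$ be two networks on the same probability space. At an even site, the superscript $+$ refers to the first network and $-$ to the second. At an odd site the roles are exchanged. Given integers $k_i\geq0$, define
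$$
g_i(n)=S_i^+(n+k_i)-S_i^-(n)-\theta(Ak)_i,\qquad D_i(t)=N_i^-(t)+k_i-N_i^+(t).
$$
Since neighbors have opposite parities, \eqref{eq:Z} gives
\begin{equation}\label{eq:diff}
Z_i^+-Z_i^-=S_i^+(N_i^+)-S_i^-(N_i^-)-\theta(Ak)_i+\theta(AD)_i .
\end{equation}

\begin{proposition}\label{pr:comp}
Almost surely on the event that $g_i(n)\geq0$ for all $i$ and $n$, we have $D_i(t)\geq0$ for all $i$ and $t$.
\end{proposition}

\begin{proof}
By Proposition \ref{pr:constr} we may work in a finite box, outside which $D_j=k_j\ge 0$. Suppose $t$ is the first time at which some $D_i$ is negative. Then $D_i(t-)=0$, and $N_i^+$ jumps at time $t$ while $N_i^-$ does not. So $Z_i^+(t-)=0<Z_i^-(t-)$. But \eqref{eq:diff} gives
$$
Z_i^+(t-)-Z_i^-(t-)=g_i(N_i^-(t-))+\theta(AD)_i(t-)\geq0,
$$
a contradiction.
\end{proof}

For $k=0$, this says that increasing the sequence $S_o$ at one site $o$ decreases the counts on the sublattice of $o$ and increases them on the other sublattice.

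\subsection{Energy identity}
In this subsection, $x_i=h\geq0$ at even sites and $x_i=0$ at odd sites. Fix $\be\sim0$. Consider the square integrable fields $f=(f_i)$ that are functions of the driving variables and commute with even translations. We give them the scalar product
$$
\la f,g\ra=\tfrac12\E[f_0g_0+f_\be g_\be],
$$
and write $\la f\ra=\la f,1\ra$. By invariance under even translations, $A$ is symmetric for this product and has norm at most $2d$. In particular $M\geq\mu(1-\rho)$. We put
$$
m(t)=\la Z(t)\ra=\la X(t)\ra+1/\lambda\geq 1/\lambda,\qquad I(t)=\int_0^tm(s)\,ds .
$$
Averaging \eqref{eq:lin} gives
\begin{equation}\label{eq:mean}
\la\ell(t)\ra=r\,(m(t)-m(0)).
\end{equation}

\begin{proposition}\label{pr:energy}
For every $\rho$, with $N$, $B$ and $\ell$ evaluated at time $t$,
\begin{equation}\label{eq:energy}
rI(t)=\frac\mu2\la N\ra-\la Z(0)+B,\ell\ra-\frac12\la\ell,M\ell\ra .
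\end{equation}
\end{proposition}

\begin{proof}
As there are no simultaneous spikes,
$$
N_i(t)(MN)_i(t)=\int_0^t(MN)_i(s-)\,dN_i(s)+\int_0^tN_i(s-)\,d(MN)_i(s)+\mu N_i(t).
$$
By invariance under even translations, the two integrals have the same average $\la\cdot\ra$. At a spike of $i$ we have $Z_i(s-)=0$, that is, $(MN)_i(s-)=s-Z_i(0)-B_i(s-)$. Moreover
$$
\int_0^tB_i(s-)\,dN_i(s)=B_i(t)N_i(t)-\sum_{n=1}^{N_i(t)}n(\xi_{i,n}-\mu),
$$
and the last sum is centered. Therefore
$$
\frac12\la N,MN\ra=t\la N\ra-\int_0^t\la N(s)\ra ds-\la Z(0)+B,N\ra+\frac\mu2\la N\ra .
$$
Substituting $N=\ell+rt$ and using $M1=1/r$, we get
$$
\int_0^t\la\ell(s)\ra ds+rt\,m(0)=\frac\mu2\la N\ra-\la Z(0)+B,\ell\ra-\frac12\la\ell,M\ell\ra .
$$
By \eqref{eq:mean}, the left side is $rI(t)$.
\end{proof}

If $\eps\geq0$ and $\mu+\eps>2d\theta$, we can expand $(M+\eps)^{-1}$ in powers of $A$. Since $p_n=0$ for odd $n$, \eqref{eq:B} yields
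\begin{equation}\label{eq:green}
\la B,(M+\eps)^{-1}B\ra=\sigma^2\la N\ra\gamma(\eps),\qquad
\gamma(\eps):=\frac1{\mu+\eps}\,G\Big(\frac{2d\theta}{\mu+\eps}\Big).
\end{equation}

\section{Ergodicity below the threshold}

\begin{theorem}\label{th:sub}
Suppose that Assumption \ref{ass1} holds and $\rho<1$. Then $X$ has a unique invariant measure $\pi$, and $X(t)$ converges in law to $\pi$ from every $x\in[0,\infty)^{\Zd}$. Under $\pi$, each neuron spikes at mean rate $r$ and
\begin{equation}\label{eq:formula}
\int x_0\,\pi(dx)=\frac\mu2+\frac{\sigma^2}{2\mu}\,G(\rho)-\frac1\lambda .
\end{equation}
\end{theorem}

We assume $\rho<1$ in this section, and begin with a bound that involves only the initial state of the neuron concerned.

\begin{proposition}\label{pr:apriori}
There are constants $c,C,C_0$ and variables $V_i(t)$ with $\E V_i(t)^2\leq C_0$ such that, for all $x$, $i$, $n\geq1$ and $t>0$,
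$$
Z_i(t)\leq(x_i-ct)_++V_i(t),\qquad \P(N_i(t)<n)\leq C(x_i+n)/t .
$$
\end{proposition}

\begin{proof}
Choose $a>1/\mu$ such that $c=1-2d\theta a>0$, and put
$$
Q=\sup_{0\leq s\leq t}\Big[\theta\sum_{j\sim i}(N_j(t)-N_j(s))-(1-c)(t-s)\Big].
$$
Splitting according to the integer part of $t-s$, we obtain
$$
Q\leq1+\theta\sum_{j\sim i}\sum_{l\geq1}\big(N_j(t)-N_j((t-l)_+)-al\big)_+ .
$$
So $\|Q\|_2\leq C$ by \eqref{eq:count}. Let $\tau_n$ be the spike times of $i$. If $N_i(t)=0$, then $Z_i(t)\leq x_i+E_{i,0}-ct+Q$. If $N_i(t)=n\geq1$, then $Z_i(t)\leq\xi_{i,n}-c(t-\tau_n)+Q$. Since $\xi_{i,n}$ is independent of $\tau_n$, \eqref{eq:count} gives
$$
\E\sum_{n:\tau_n\leq t}\big(\xi_{i,n}-c(t-\tau_n)\big)_+^2\leq C\sum_{l\geq0}\E(\xi-cl)_+^2<\infty .
$$
This proves the first bound. If $N_i(t)<n$, then \eqref{eq:Z} gives $ct\leq S_i(n)+Q$, and Markov's inequality gives the second.
\end{proof}

Let $\mathcal K$ be the set of laws $\nu$ with $\sup_i\int x_i^2\,d\nu\leq C_0$. The following is the main step.

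\begin{proposition}\label{pr:slide}
Let $\Delta\subset\Zd$ be finite and $\eps\in(0,1)$. There is $t_0$ such that, for all $\nu,\nu'\in\mathcal K$, the networks started from $\nu$ and $\nu'$ can be coupled so that
$$
\P\Big(\max_{i\in\Delta}|Z_i(t)-Z_i'(t)|>\eps\Big)\leq C|\Delta|\,\eps\qquad\text{for all }t\geq t_0 .
$$
\end{proposition}

\begin{proof}
We choose $K$, $\Lambda$, $T$ and $t_0$ in this order, independently of $\nu$ and $\nu'$. The constants $C$ depend on none of them. Let $\bar\Delta$ consist of $\Delta$ and its neighbors.

\emph{Step 1: relabeling the spikes.} Fix $a>0$ with $\rho'=\rho e^{2a}<1$, and let $k_i=\lceil Ke^{a|i|}\rceil$. For $K$ large we have $k_j\leq e^{2a}k_i$ whenever $j\sim i$, and so $\theta Ak\leq\rho'\mu k$. The nonnegative matrix
$$
\Gamma=\sum_{n\geq0}\mu^{-n-1}(\theta A)^n
$$
therefore satisfies $\Gamma1\leq C$ and $\Gamma k\leq Ck$. Also $u=\Gamma(\mu-\theta A)u$ whenever $\sup_i|u_i|/k_i<\infty$.

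We use the notation of Proposition \ref{pr:comp}. Sample independently $Z(0)$, $Z'(0)$ and the variables $\xi^+_{i,n}$ with $n\leq k_i$. This determines $g_i(0)$. It differs from the number $\mu k_i-\theta(Ak)_i\geq(1-\rho')\mu k_i$ by a variable with second moment at most $Ck_i$. Hence
$$
\E|g_i(0)|\leq Ck_i,\qquad \sum_i\P(g_i(0)<0)\leq\sum_iC/k_i\leq C/K .
$$
Fix $K$ so that the last bound is at most $\eps^2/2$. Then fix a finite set $\Lambda\supset\Delta$ such that
\begin{equation}\label{eq:Lambda}
\sum_{j\notin\Lambda}\Gamma(i,j)k_j\leq\eps\qquad\text{for all }i\in\bar\Delta .
\end{equation}

\emph{Step 2: closing the gaps in $\Lambda$.} For each $i$ and successively for $n=1,2,\dots$, take two new independent copies $U,U'$ of $\xi$, and set $\xi^+_{i,k_i+n}=U$. Set $\xi^-_{i,n}=U'$ if
$$
i\in\Lambda,\qquad n\leq T,\qquad g_i(n-1)>\eps\qquad\text{and}\qquad|U-U'|\leq\eps,
$$
and $\xi^-_{i,n}=U$ otherwise. By the symmetry between $U$ and $U'$, the conditional law of $\xi^-_{i,n}$ given the earlier choices is that of $\xi$. So each network has the correct law.

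Outside $\Lambda$, the sequence $g_i$ is constant. Inside $\Lambda$, it is a nondegenerate symmetric random walk with steps of size at most $\eps$, stopped at step $T$ or as soon as it is at most $\eps$. It cannot become negative if $g_i(0)\geq0$. The walk is recurrent and $\E|g_i(0)|\le Ck_i$, so we can fix $T\ge1$ such that the event
$$
H=\{g_i(0)\geq0\text{ for all }i\}\cap\{g_i(T)\leq\eps\text{ for all }i\in\Lambda\}
$$
has probability at least $1-\eps^2$. On $H$ we have $D\geq0$, by Proposition \ref{pr:comp}.

\emph{Step 3: a linear equation for the discrepancy.} Fix $t$, and put
$$
u_i=\E[D_i(t);H],\qquad b_i=\chi_i\big(\E Z_i(t)-\E Z_i'(t)\big).
$$
Then $0\leq u_i\leq k_i+C(1+t)$. By Proposition \ref{pr:apriori}, $Z_i^\pm(t)$ is bounded in $L^2$. So $b$ is bounded and, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:b}
\big|\E[Z_i^+(t)-Z_i^-(t);H]-b_i\big|\leq C\eps .
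\end{equation}

Let $n^+=k_i+T$ and $n^-=T$. For $n>n^\pm$, the variable $\xi^\pm_{i,n}$ is independent of the event $H\cap\{N_i^\pm(t)\geq n\}$. As in Wald's identity, these indices contribute zero to
$$
\E\big[S_i^\pm(N_i^\pm(t))-S_i^\pm(n^\pm)-\mu(N_i^\pm(t)-n^\pm);H\big].
$$
What remains comes from the event $\{N_i^\pm(t)<n^\pm\}$. By the inequalities of Cauchy--Schwarz and Doob and by Proposition \ref{pr:apriori}, its absolute value is at most
$$
C\sqrt{n^\pm}\ \P(N_i^\pm(t)<n^\pm)^{1/2}\leq C(k_i+T)/\sqrt t .
$$
Taking the expectation of \eqref{eq:diff} on $H$, we therefore find
$$
\big|\E[Z_i^+(t)-Z_i^-(t);H]-\E[g_i(T);H]+\mu u_i-\theta(Au)_i\big|\leq C(k_i+T)/\sqrt t .
$$
Together with \eqref{eq:b}, this gives
$$
|\mu u_i-\theta(Au)_i+b_i|\leq C\big(\eps+k_i\1_{\{i\notin\Lambda\}}+(k_i+T)/\sqrt t\big).
$$
We apply $\Gamma$ and use \eqref{eq:Lambda}. For $t_0$ large enough and $t\geq t_0$, we obtain
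\begin{equation}\label{eq:u}
|u_i+(\Gamma b)_i|\leq C\eps,\qquad i\in\bar\Delta .
\end{equation}

\emph{Step 4: exchanging the two networks.} Since $u\geq0$, \eqref{eq:u} shows that $(\Gamma b)_i\leq C\eps$ on $\bar\Delta$. The vector $b$ depends only on $\nu$, $\nu'$ and $t$, not on the coupling, and it changes sign when $\nu$ and $\nu'$ are exchanged. Hence $|(\Gamma b)_i|\leq C\eps$, and \eqref{eq:u} now gives $u_i\leq C\eps$ on $\bar\Delta$.

On $H$, each $D_i(t)$ is a nonnegative integer. Enlarge $t_0$ so that $\P(N_i^-(t)<T)\leq\eps$ for $t\ge t_0$. Then, with probability at least $1-C|\Delta|\eps$, the event $H$ occurs, $D(t)=0$ on $\bar\Delta$, and $N^-(t)\geq T$ on $\Delta$. In that case \eqref{eq:diff} reads $Z_i^+(t)-Z_i^-(t)=g_i(T)\in[0,\eps]$ for all $i\in\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sub}]
Let $(P_t)$ be the semigroup of $X$. By Proposition \ref{pr:apriori}, for any initial law the laws of $X(t)$ are tight, and their limit points as $t\to\infty$ belong to $\mathcal K$. The Krylov--Bogoliubov argument thus gives an invariant measure $\pi$, and $\pi\in\mathcal K$.

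Suppose that $\delta_xP_{t_n}\to\nu$ with $t_n\to\infty$. For each $t$, a subsequence of $\delta_xP_{t_n-t}$ converges to some $\nu_t\in\mathcal K$, and $\nu=\nu_tP_t$ by the Feller property. Apply Proposition \ref{pr:slide} to $\nu_t$ and $\pi$, and let $t\to\infty$ and then $\eps\to0$. We find that $\nu$ and $\pi$ become equal after independent $\operatorname{Exp}(\lambda)$ variables are added to all coordinates. Dividing the finite-dimensional Laplace transforms by those of the exponential variables, we get $\nu=\pi$. This proves convergence, and hence uniqueness. By uniqueness $\pi$ is translation invariant, and taking expectations in \eqref{eq:lin} gives $\E_\pi N_0(t)=rt$.

For \eqref{eq:formula}, start from $x=0$ and write $\bar B=Z(0)+B(t)$. Since $\ell=M^{-1}(Z(t)-\bar B)$, identity \eqref{eq:energy} becomes
$$
rI(t)=\frac\mu2\la N\ra+\frac12\la\bar B,M^{-1}\bar B\ra-\frac12\la Z(t),M^{-1}Z(t)\ra .
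$$
The variables $Z_i(t)$ are bounded in $L^2$, and $\E[Z_i(0)B_j(t)]=0$. So \eqref{eq:green} gives
$$
rI(t)=\frac12\Big(\mu+\frac{\sigma^2}\mu G(\rho)\Big)\la N\ra+O(1).
$$
Finally, $\la N\ra=rt+O(1)$ by \eqref{eq:mean}, and $m(t)\to\int x_0\,d\pi+1/\lambda$ by uniform integrability.
\end{proof}

\begin{example}
For the chain $d=1$ we have $G(\rho)=(1-\rho^2)^{-1/2}$, and the stationary mean inhibition is
$$
\frac\mu2+\frac{\sigma^2}{2\sqrt{\mu^2-4\theta^2}}-\frac1\lambda .
$$
\end{example}

\section{The network at the threshold}

We say that a law $\nu$ has \emph{bounded means} if $\sup_i\int x_i\,d\nu<\infty$. We write $f\asymp g$ if $f/g$ stays between two positive constants.

\begin{theorem}\label{th:crit}
Suppose that Assumption \ref{ass1} holds and $\rho=1$.
\begin{enumerate}
\item Starting from $x=0$, as $t\to\infty$,
$$
\frac1t\int_0^t\E X_0(s)\,ds\asymp
\begin{cases}t^{1/3}&\text{if }d=1,\\ \log t&\text{if }d=2,\end{cases}
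$$
and the left side is bounded if $d\geq3$.
\item If $d\leq2$, there is no invariant measure with bounded means.
\item If $d\geq3$, then for every $\eta>0$ there is an invariant measure with bounded means under which the even neurons spike at a mean rate belonging to $(0,\eta)$. There are infinitely many extremal invariant measures.
\end{enumerate}
\end{theorem}

We assume $\rho=1$ in this section. The operator $M$ now annihilates $\chi$. The spike counts therefore compensate poorly for the noise along slowly varying multiples of $\chi$, as the next result shows.

\begin{proposition}\label{pr:test}
Let the initial law be translation invariant with a finite mean. Let $\varphi\in C_c^2(\mathbb R^d)$ be nonzero, and put $\psi_i=\chi_i\varphi(i/L)$. There are $c,C>0$, depending also on $\varphi$, such that for all large $t$ and $L$,
$$
\E\Big|\sum_i\psi_i\big(Z_i(t)-Z_i(0)\big)\Big|\geq c\sqrt{tL^d}-CtL^{d-2}.
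$$
\end{proposition}

\begin{proof}
By \eqref{eq:lin}, the sum equals $R+\sum_i(M\psi)_i\ell_i(t)$, where $R=\sum_i\psi_iB_i(t)$. Since $\mu=2d\theta$,
$$
(M\psi)_i=\theta\chi_i\sum_{j\sim i}\big(\varphi(i/L)-\varphi(j/L)\big).
$$
So $\sum_i|(M\psi)_i|\leq CL^{d-2}$, while $\E|\ell_i(t)|\leq Ct$. Taking expectations in \eqref{eq:lin} gives $\E N_i(t)\geq r(t-\E Z_0(0))$. By \eqref{eq:B}, it follows that $\E R^2\geq ctL^d$ and $\E R^4\leq C(tL^d)^2$. We conclude by H\"older's inequality, $\E|R|\geq(\E R^2)^{3/2}(\E R^4)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:crit}]
Since $p_{2n}\asymp n^{-d/2}$, as $\eps\to0$ the function $\gamma(\eps)$ is of order $\eps^{-1/2}$ if $d=1$, of order $\log(1/\eps)$ if $d=2$, and bounded if $d\geq3$.

\emph{Upper bounds in (1).} Start from $h$ on the even sites and $0$ on the odd sites. For $\eps>0$, completing the square gives
$$
-\la B,\ell\ra-\frac12\la\ell,M\ell\ra\leq\frac12\la B,(M+\eps)^{-1}B\ra+\frac\eps2\la\ell,\ell\ra .
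$$
For $t\geq1$, \eqref{eq:count} gives $|\la Z(0),\ell\ra-\frac h2\E\ell_0(t)|\leq Ct$. From \eqref{eq:energy} and \eqref{eq:green} we deduce that
\begin{equation}\label{eq:upper}
rI(t)+\frac h2\,\E\ell_0(t)\leq Ct\,\big(1+\gamma(\eps)+\eps t\big),
\end{equation}
where $C$ does not depend on $h$. Now let $h=0$. Take $\eps=t^{-2/3}$ if $d=1$ and $\eps=1/t$ if $d\geq2$.

\emph{Lower bound for $d=1$.} Apply Proposition \ref{pr:test} with $L=Kt^{1/3}$. It gives
$$
CKt^{1/3}\,(m(t)+m(0))\geq(c\sqrt K-C/K)\,t^{2/3}.
$$
For a large fixed $K$, this shows that $m(t)\geq ct^{1/3}$ for large $t$.

\emph{Lower bound for $d=2$.} Let $x=0$ and let $t$ be large. By \eqref{eq:lin}, $\|Z_i(t)\|_4\leq Ct$. Substituting $Z(0)+B=Z-M\ell$ in \eqref{eq:energy}, we get
\begin{equation}\label{eq:dirichlet}
\frac12\la\ell,M\ell\ra\leq rI(t)+\la Z,\ell\ra\leq rI(t)+\la Z,N\ra\leq rI(t)+Ct\,m(t).
\end{equation}
In the last step we used $N\leq2t/\mu+(N-2t/\mu)_+$, then \eqref{eq:count} and $m\geq1/\lambda$.

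Let $\eps=t^{-1/8}$ and $v=(M+\eps)^{-1}B$. The absolute row sums of $(M+\eps)^{-1}$ are at most $1/\eps$, so $\|v_0\|_4\leq Ct^{5/8}$. Consequently
$$
\la v,Z\ra\leq t\,m(t)+t^{-2}\E\big[|v_0|^3Z_0(t)\big]\leq t\,m(t)+Ct^{7/8}\leq Ct\,m(t).
$$
We also have $\la v,Z(0)\ra=0$ and $\la v,Mv\ra\leq\la v,B\ra$. Since $M\geq0$,
$$
\la v,B\ra=\la v,Z\ra-\la v,M\ell\ra\leq Ct\,m(t)+\frac12\la v,B\ra+\frac12\la\ell,M\ell\ra .
$$
By \eqref{eq:green} and \eqref{eq:mean}, $\la v,B\ra\geq ct\log t$. With \eqref{eq:dirichlet}, we obtain
$$
m(t)+I(t)/t\geq c\log t .
$$
The integral of the left side over $[t/2,t]$ is at most $2I(t)$. Hence $I(t)\geq ct\log t$.

\emph{Proof of (2).} Suppose that an invariant measure has bounded means. The averages of its translates over large boxes are tight. Any limit point is invariant by the Feller property, is translation invariant, and has a finite mean. Start the network from such a limit point.

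Choose $\varphi$ in Proposition \ref{pr:test} with $\int\varphi=0$. Apply the $L^1$ ergodic theorem on each coset of $2\Zd$, approximating $\varphi$ uniformly by step functions. This shows that
$$
L^{-d}\,\E\Big|\sum_i\psi_iZ_i(0)\Big|\to0\qquad\text{as }L\to\infty .
$$
The field $Z(t)$ has the same law as $Z(0)$. Taking $t=\eta L^2$ in Proposition \ref{pr:test}, we get
$$
c\sqrt\eta\,L^{1-d/2}-C\eta\leq o(1)\qquad\text{as }L\to\infty.
$$
For $d\leq2$ and $\eta$ small this is impossible.

\emph{Proof of (3).} We first show that $\E_\pi N_0(1)>0$ for every invariant measure $\pi$. Otherwise neuron $0$ never spikes, and \eqref{eq:Z} gives
$$
t\leq Z_0(0)+\theta\sum_{j\sim0}(1+R_j(t))\qquad\text{for all }t,
$$
where $R_j$ is the renewal counting process of $(\xi_{j,n})_{n\geq1}$. These processes are independent and $2d\theta=\mu$. So $t^{-1/2}(\theta\sum_{j\sim 0}R_j(t)-t)$ converges to a centered nondegenerate normal law, a contradiction.

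Now start from $h>0$ on the even sites and $0$ on the odd sites. By \eqref{eq:lin},
$$
\E Z_0(t)-\E Z_\be(t)=h+(\mu-2d\theta)\big(\E\ell_0(t)-\E\ell_\be(t)\big)=h .
$$
Thus $m(t)=h/2+\E Z_\be(t)$. For $d\geq3$, inequality \eqref{eq:upper} with $\eps=1/t$ becomes
$$
r\int_0^t\E Z_\be(s)\,ds+\frac h2\,\E N_0(t)\leq Ct .
$$
The time averages of the laws of $X(s)$ therefore have means bounded by $h+C$. Any limit point $\pi_h$ is an invariant measure with bounded means, and it is invariant under even translations. The function $x\mapsto\E_xN_0(1)$ is bounded and continuous, by Proposition \ref{pr:constr} and \eqref{eq:count}. Hence
$$
0<\E_{\pi_h}N_0(1)\leq2C/h ,
$$
which proves the first assertion.

Every invariant measure is a mixture of extremal ones. If these were finitely many, the mean rate of neuron $0$ would have a positive lower bound over all invariant measures, contrary to what we have just shown.
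\end{proof}

\begin{remark}
We expect that for $\rho=1$ and $d\leq2$ there is no invariant measure at all. We have proved this only for measures with bounded means.
\end{remark}

\section{Divergence above the threshold}

\begin{theorem}\label{th:sup}
Suppose that Assumption \ref{ass1} holds and $\rho>1$.
\begin{enumerate}
\item There is a finite box $\Lambda$ such that, from every initial configuration, $\max_{i\in\Lambda}X_i(t)\to\infty$ in probability. In particular, there is no invariant measure.
\item Starting from $x=0$, we have $\E X_0(t)\asymp t$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Lambda=\{-L,\dots,L\}^d$. Put $\phi_i=\prod_{l=1}^d\cos\frac{\pi i_l}{2L+2}$ on $\Lambda$, and $\phi_i=0$ elsewhere. Then $\phi>0$ on $\Lambda$, and $A\phi\geq2d\cos(\frac{\pi}{2L+2})\,\phi$ on $\Zd$. Since $\rho>1$, we can fix $L\geq1$ and $\kappa>0$ such that
\begin{equation}\label{eq:phi}
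\theta A\phi\geq(\mu+\kappa)\phi .
\end{equation}

\emph{Proof of (1).} Fix $x$, and define
$$
U_i(t)=\sup_{l\geq0}\big[S_i(N_i(t)+l)-S_i(N_i(t))-(\mu+\kappa)l\big],\qquad
\Phi(t)=\sum_i\phi_i\big(Z_i(t)+U_i(t)\big).
$$
The variable $U_i(t)$ is the maximum of a random walk with negative drift, built from unused variables. It is thus finite, and its law does not depend on $t$. Neither does the law of $Z_i(t)-X_i(t)$. So it suffices to prove that $\Phi(t)\to\infty$ in probability. We first show that, for all $o\in\Lambda$ and $u>0$,
\begin{equation}\label{eq:anti}
\lim_{n\to\infty}\ \sup_t\ \P\big(\Phi(t)\leq u,\ N_o(t)\geq n\big)=0 .
\end{equation}

Fix $J\geq2$. For $0\leq q<J$, obtain network $q$ by multiplying $E_{o,0},\dots,E_{o,n-1}$ by $1+qn^{-3/4}$. Let $H_q$ be the event in \eqref{eq:anti} for that network. The law of the modified variables is absolutely continuous with respect to the original law, with relative entropy at most $CJ^2n^{-1/2}$. So network $q$ is well defined, and by Pinsker's inequality
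$$
\P(H_q)\geq\P(H_0)-CJn^{-1/4}.
$$

Compare two of these networks with $k=0$, naming them so that $S_o^+\geq S_o^-$. Then $g_i=0$ for $i\neq o$, and $g_o\geq0$. For $l\geq n$ we have
$$
g_o(l)\geq\zeta_n:=n^{-3/4}(E_{o,0}+\dots+E_{o,n-1}).
$$
Proposition \ref{pr:comp} gives $D\geq0$. At time $t$, by \eqref{eq:diff},
\begin{align*}
Z_i^+-Z_i^-&=g_i(N_i^-)-\big[S_i^+(N_i^++D_i)-S_i^+(N_i^+)\big]+\theta(AD)_i\\
&\geq g_i(N_i^-)-U_i^+-(\mu+\kappa)D_i+\theta(AD)_i .
\end{align*}
Multiply by $\phi_i$ and sum over $i$. By \eqref{eq:phi}, the terms in $D$ have a nonnegative sum. Hence
$$
\sum_i\phi_i(Z_i^++U_i^+)\geq\phi_o\,g_o(N_o^-).
$$
If the events $H_q$ of both networks occur, the left side is at most $2u$ and the right side is at least $\phi_o\zeta_n$. Thus at most one of $H_0,\dots,H_{J-1}$ occurs when $\phi_o\zeta_n>2u$. It follows that
$$
\P(H_0)\leq1/J+\P(\phi_o\zeta_n\leq2u)+CJn^{-1/4}.
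$$
Since $\zeta_n\to\infty$ almost surely, letting $n\to\infty$ and then $J\to\infty$ proves \eqref{eq:anti}.

If $N_o(t)<n$ for all $o$ with $|o|\leq1$, then \eqref{eq:Z} gives $t\leq S_0(n)+2d\theta n$. For fixed $n$, the probability of this tends to $0$ as $t\to\infty$. Together with \eqref{eq:anti}, this shows that $\P(\Phi(t)\leq u)\to0$.

\emph{Proof of (2).} Let $x=0$ and let $t$ be large. By \eqref{eq:lin}, $\|Z_i(t)\|_4\leq Ct$, which gives the upper bound. For the lower bound, put
$$
w_i=-\chi_i\,\E[N_i(t)B_0(t)]=-\sum_{n\geq1}\E\big[\chi_iN_i(t)\,\1_{\{N_0(t)\geq n\}}\,(\xi_{0,n}-\mu)\big].
$$
In the $n$-th term, condition on $Z(0)$ and on all the $\xi$'s other than $\xi_{0,n}$. The indicator is then constant, and $\chi_iN_i(t)$ is nonincreasing in $\xi_{0,n}$ by Proposition \ref{pr:comp}. Each expectation in the sum is therefore nonpositive, so $w_i\geq0$.

Multiplying \eqref{eq:lin} by $\chi_iB_0(t)$ and using \eqref{eq:B}, we find
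$$
\chi_i\,\E[Z_i(t)B_0(t)]=\1_{\{i=0\}}\sigma^2\E N_0(t)-\mu w_i+\theta(Aw)_i .
$$
Summing against $\phi$ and using \eqref{eq:phi} gives
$$
\phi_0\big(\sigma^2\E N_0(t)+\kappa w_0\big)\leq\sum_i\phi_i\,\E\big[Z_i(t)|B_0(t)|\big].
$$
By H\"older's inequality, \eqref{eq:B} and $m\geq1/\lambda$,
$$
\E\big[Z_i|B_0|\big]\leq t^{7/8}m(t)+t^{-7/4}\E\big[Z_i|B_0|^3\big]\leq t^{7/8}m(t)+Ct^{3/4}\leq Ct^{7/8}m(t).
$$
Since $\E N_0(t)\geq ct$ by \eqref{eq:mean}, we conclude that
\begin{equation}\label{eq:w}
t+w_0\leq Ct^{7/8}m(t).
\end{equation}

Now substitute $M\ell=Z-Z(0)-B$ in \eqref{eq:energy}. We have $-\la B,\ell\ra=w_0$, and $-\la Z,\ell\ra\leq rt\,m(t)$ because $\ell\geq-rt$. With \eqref{eq:w}, this gives
\begin{align*}
rI(t)&=\frac\mu2\la N\ra-\frac12\la Z(0)+B,\ell\ra-\frac12\la Z,\ell\ra\\
&\leq Ct+\frac{w_0}2+\frac{rt}2\,m(t)\ \leq\ \frac{rt}2\,m(t)\,(1+Ct^{-1/8}).
\end{align*}
Hence $(\log I)'(t)\geq2/t-Ct^{-9/8}$ for almost all large $t$, and so $I(t)\geq ct^2$. The same inequality then gives $m(t)\geq cI(t)/t\geq ct$.
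\end{proof}

\end{document}
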